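# Ergodic Sources Have an Almost Surely Universal Code Whenever They Have a Code of Almost Surely Bounded Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that if a lossless code has almost surely bounded rate on a class of stationary ergodic sources over a countable alphabet, then another code attains the entropy rate almost surely on the whole class. The marginal entropies may be infinite. The result holds for random fields and, for the sum of rate and distortion, for lossy codes with a countable reproduction alphabet and an unbounded single-letter distortion measure. In the lossless case we characterize these classes by a form of Kieffer's condition in which letters are replaced by blocks of random size. As a corollary, the Shannon–McMillan–Breiman theorem holds on a countable alphabet, with a finite limit, if and only if the information per letter is almost surely bounded. For one-dimensional sources the same is proved for densities. Boundedness in probability is not sufficient.**

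***Index Terms*—Universal source coding, infinite alphabet, ergodic sources, almost sure convergence, Shannon–McMillan–Breiman theorem.**

## I. Introduction

On a finite alphabet, a single code compresses almost every realization of every stationary ergodic source to its entropy rate [2], [3]. On an infinite alphabet, Györfi, Páli, and van der Meulen [1] showed that every code has infinite average length for some memoryless source of finite entropy. In their example the codes miss the entropy by an infinite amount. One may ask whether this is the only way in which universal coding can fail.

For average length the answer is yes, by a theorem of Kieffer [4]. For sources with memory, however, the average length may say little about compressibility. It is infinite whenever the first letter is expensive on average, even if that expense occurs only once. We therefore consider the rate along almost every realization. Here the question arises even for a known source, since the Shannon–McMillan–Breiman theorem has been proved on infinite alphabets under integrability assumptions [5], [7] and can fail without them [6].

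We show that for stationary ergodic sources the answer is again yes, with no integrability assumption. Every code can be converted into a code that is almost surely optimal for all sources on which the original one has bounded rate (Theorem 2). This leads to a characterization of the classes with an almost surely universal code (Theorem 3), and to necessary and sufficient conditions in the Shannon–McMillan–Breiman theorem (Theorems 4 and 5). For convergence in probability the answer is no (Theorem 6).

Fix $d\ge1$; ordinary sources correspond to $d=1$. A *source* is a stationary ergodic random field $X=(X_v)_{v\in\mathbb Z^d}$ with values in a measurable space $\mathcal X$ and with law $P$. Write $(T^vX)_u=X_{u+v}$ and $\Lambda_n=\{0,\dots,n-1\}^d$. A *cube* of side $n$ is a translate of $\Lambda_n$, and $X_Q$ is the pattern of $X$ on the cube $Q$, moved to the origin. Logarithms are to base 2.

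We use the following ergodic theorems.

* For integers $a<b$, the averages of an integrable stationary field over $\{an,\dots,bn-1\}^d$ converge a.s. to its conditional mean given the invariant events [8, Ch. 6].
* Call a measurable function $F(S)=F(X,S)\in[0,\infty]$ of finite sets $S\subset\mathbb Z^d$ a *cost function* if $F(\emptyset)=0$, $F$ is increasing in $S$, and
$$F(S\cup S')\le F(S)+F(S'),\qquad F(X,v+S)=F(T^vX,S).$$
If $F(\{0\})$ is bounded by a constant $b$, then $F(\Lambda_n)/n^d$ converges a.s., by the theorem of Akcoglu and Krengel [9]. Since $|F(S)-F(S')|\le b|S\triangle S'|$, the limit is invariant. It therefore equals $\lim_n E F(\Lambda_n)/n^d$.

Our main tool concerns cost functions that need not be integrable. It says that if the cost per site stays bounded, then no sparse set carries an appreciable part of it.

*Theorem 1:* Let $F$ be a cost function such that $\limsup_n F(\Lambda_n)/n^d<\infty$ with positive probability. Then there are constants $\varepsilon(\delta)$, tending to 0 as $\delta\to0$, such that

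$$\limsup_{n\to\infty}\ \frac1{n^d}\max\{F(S):S\subset\Lambda_n,\ |S|\le\delta n^d\}\le\varepsilon(\delta)\quad\text{a.s.}\tag{1}$$

*Proof:* Since $F$ is increasing, there is a $C_0$ such that the event
$$G_0=\{F(\Lambda_n)\le C_0n^d\text{ for all }n\ge1\}$$
has positive probability. By the ergodic theorem, a.s. for all large $n$ there is a $u\in\{-2n,\dots,-n-1\}^d$ with $T^uX\in G_0$. The cube $B_n=\{-n,\dots,n\}^d$ lies in $u+\Lambda_{3n+1}$, so $F(B_n)\le C_0(3n+1)^d$. Hence there is a $C$ such that
$$G=\{F(B_n)\le Cn^d\text{ for all }n\ge1\}$$
has positive probability.

Call a site $v$ *good* if $T^vX\in G$, and call a cube *empty* if it contains no good site. The probability $\pi_s$ that $\Lambda_s$ is empty tends to 0 as $s\to\infty$.

The dyadic cubes are the cubes $2^iz+\Lambda_{2^i}$ with $i\ge0$ and $z\in\mathbb Z^d$. By a *tile* we mean either a single good site or a maximal empty dyadic cube. If $Q$ is a tile of side $m$, then its dyadic parent contains a good site $v$. Thus $Q\subset v+B_{2m}$, and

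$$F(Q)\le 2^dC\,|Q|.\tag{2}$$

Let $N$ be the power of 2 with $n\le N<2n$. For large $n$ the cube $\Lambda_N$ is not empty, so it is partitioned into tiles. Fix $s\ge1$ and let $S\subset\Lambda_n$.

The tiles of side less than $2s$ that meet $S$ have total volume at most $(2s)^d|S|$. A tile $Q$ of side at least $2s$ is empty, and it contains at least $2^{-d}|Q|$ sites $v$ with $v+\Lambda_s\subset Q$. Summing (2) over the tiles that meet $S$ gives

$$F(S)\le2^dC\Big[(2s)^d|S|+2^d\,\big|\{v\in\Lambda_{2n}:v+\Lambda_s\text{ is empty}\}\big|\Big].$$

The last cardinality does not depend on $S$, and it is a.s. $(2n)^d(\pi_s+o(1))$. Therefore (1) holds with

$$\varepsilon(\delta)=2^dC\inf_{s\ge1}\big[(2s)^d\delta+4^d\pi_s\big],$$

which tends to 0 with $\delta$. □

*Remark 1:* It follows that, for every cost function, $F(\Lambda_n)/n^d$ either converges a.s. to a finite constant or has upper limit $\infty$ a.s. Indeed, under the hypothesis of Theorem 1 consider the cost function
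$$F_M(S)=\min_{S'\subset S}\{F(S\setminus S')+M|S'|\}.$$
It is bounded on single sites, so $F_M(\Lambda_n)/n^d$ has a limit $\gamma_M\le C_0$. For large $n$ the minimizing $S'$ has at most $(C_0+1)n^d/M$ sites. All limit points of $F(\Lambda_n)/n^d$ therefore lie between $\gamma_M$ and $\gamma_M+\varepsilon((C_0+1)/M)$, and we let $M\to\infty$.

For the terms and partial sums of a stationary sequence, dichotomies of this kind go back to Tanny [10] and Kesten [11]; see also [12]. The tiles above are those of the classical dyadic decomposition of Whitney and of Calderón and Zygmund.

## II. A Bounded Cost Can Always Be Reduced to the Optimum

We treat lossless and lossy coding together. Let $\mathcal Y$ be a countable reproduction alphabet and let $\rho:\mathcal X\times\mathcal Y\to[0,\infty]$ be measurable.

A block code $f_n$ consists of a uniquely decodable set of binary words, a decoder assigning a pattern in $\mathcal Y^{\Lambda_n}$ to each word, and a measurable encoder on $\mathcal X^{\Lambda_n}$. By the Kraft inequality we may take the set of words to be prefix free. A *code* is a sequence $f=\{f_n\}$. If $X_{\Lambda_n}$ is encoded by a word of length $l_n(f)$ and reproduced as $Y$, the *cost* is

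$$J_n(f)=l_n(f)+\sum_{v\in\Lambda_n}\rho(X_v,Y_v).$$

Other trade-offs between rate and distortion are obtained by rescaling $\rho$. We say that $f$ is *bounded on* $P$ if $\limsup_nJ_n(f)/n^d<\infty$ with positive probability.

Let $j_M(P)$ be the infimum of the expected cost per site over all block codes of all sides, when $\rho$ is replaced by $\min(\rho,M)$. This is the classical optimum for a bounded distortion measure. Put

$$j(P)=\sup_{M<\infty}j_M(P).$$

The *lossless case* is the one in which $\mathcal X=\mathcal Y=\{1,2,\dots\}$, $\rho(x,x)=0$, and $\rho(x,y)=\infty$ for $x\ne y$. A code is *lossless* if it reproduces every pattern exactly, and then $J_n(f)=l_n(f)$. Let $h_K$ be the entropy rate of the finite-valued field $\min(X_v,K)$. The entropy rate of the source, in the sense of Kolmogorov and Sinai, is

$$h(P)=\lim_{K\to\infty}h_K.$$

It may be finite when $H(X_0)=\infty$. By Lemma 1 in the Appendix, $j(P)=h(P)$ in the lossless case.

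*Theorem 2:* For every code $f$ and every source $P$,

$$\liminf_{n\to\infty}J_n(f)/n^d\ge j(P)\quad\text{a.s.}\tag{3}$$

Moreover, for every code $f$ there is a code $g$, depending only on $f$ and $\rho$, such that for every source $P$ on which $f$ is bounded,

$$\lim_{n\to\infty}J_n(g)/n^d=j(P)<\infty\quad\text{a.s.}\tag{4}$$

In the lossless case, $g$ is lossless if $f$ is.

*Proof:* We use $f$ to encode arbitrary finite sets of sites, which produces a cost function (Step 1). A bounded version of this function gives (3) (Step 2). The code $g$ handles most sites with a finite table and uses $f$ for the rest (Step 3). Theorem 1 shows that the rest is cheap (Step 4).

*Step 1)* The side $m$ of a cube and the position of one site within it can be written, in a prefix-free way, with

$$\kappa(m)=2\lfloor\log m\rfloor+1+d\lceil\log m\rceil$$

bits. For a cube $Q$ of side $m$, let $w(Q)$ be $\kappa(m)$ plus the cost of applying $f_m$ to $X_Q$. Define

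$$F(S)=\inf\Big\{\sum_iw(Q_i):\ Q_1,\dots,Q_r\text{ are cubes covering }S\Big\}.\tag{5}$$

The cubes may overlap and may extend beyond $S$. Then $F$ is a cost function, and

$$F(\Lambda_n)\le J_n(f)+\kappa(n).\tag{6}$$

A *list for* $S$ is a binary string that a decoder knowing $S$ reads as follows. It finds the lexicographically first site of $S$ not yet reproduced. It reads a side $m$, the position of this site in a cube of side $m$, and a word of $f_m$. With the decoded pattern it reproduces the sites of $S$ in that cube that are still missing. It repeats this until $S$ is exhausted.

For fixed $S$, the lists form a prefix-free set. Any cover in (5) yields a list that uses each of its cubes at most once. Hence

$$\min_{\text{lists for }S}\{\text{length}+\text{distortion on }S\}\le F(S).\tag{7}$$

Such minima are attained, because there are only finitely many words of each length.

*Step 2)* Fix $M$. Since (3) does not depend on $f_1$, we may assume in this step that $f_1$ has only one word. Construct $F$ as in Step 1, with $\min(\rho,M)$ in place of $\rho$. Then $F(\{0\})$ is bounded, so

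$$F(\Lambda_n)/n^d\to\gamma=\lim_nEF(\Lambda_n)/n^d\quad\text{a.s.}$$

The lists for $\Lambda_n$, with the encoder that chooses a cheapest one, form a block code. By (7), $\gamma\ge j_M(P)$. Truncating the distortion only decreases $F$, so (6) still holds. Thus the left side of (3) is at least $j_M(P)$ for every $M$, which proves (3).

*Step 3)* From now on, $F$ and the lists refer to the original $f$ and $\rho$. A *table* of side $k$ is a finite prefix-free set of words together with a pattern in $\mathcal Y^{\Lambda_k}$ for each word. There are countably many tables, and we fix a prefix code for naming them. A word of $g_n$ has five parts:

1. the name of a table, of side $k$ say;
2. a shift $z\in\Lambda_k$, in $d\lceil\log k\rceil$ bits;
3. a word of the table for each cube $u+\Lambda_k$, $u\in z+k\mathbb Z^d$, that meets $\Lambda_n$;
4. a set $S\subset\Lambda_n$, in $\lceil\log(n^d+1)\rceil+\lceil\log\binom{n^d}{|S|}\rceil$ bits;
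5. a list for $S$.

These words form a prefix-free set. The decoder reproduces $S$ from the list and $\Lambda_n\setminus S$ from the table. The encoder chooses a word of least cost, breaking ties in a fixed order. If $f$ is lossless, then the choice $S=\Lambda_n$ allows a finite cost for every input, so $g$ is lossless.

*Step 4)* Let $f$ be bounded on $P$. By (3), $j=j(P)$ is finite. By (6), Theorem 1 applies to $F$.

Fix $\eta>0$, and take $M$ so large that $\delta=(j+2\eta)/M\le1/2$. For a table of side $k$, let $\varphi(X)$ be the minimum over its words of the length plus the truncated distortion on $\Lambda_k$. This function is bounded. There is a table with

$$E\varphi(X)\le(j+\eta)k^d.$$

To obtain it, take a block code with expected truncated cost per site below $j_M(P)+\eta$, keep its first $r$ words, and let $r\to\infty$, using dominated convergence.

Sum $\varphi(T^uX)$ over the cubes in part 3, and average the result over $z\in\Lambda_k$. The average is

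$$k^{-d}\sum_{u\in\{-k+1,\dots,n-1\}^d}\varphi(T^uX).$$

By the ergodic theorem, this is a.s. at most $(j+2\eta)n^d$ for all large $n$. Choose a shift whose sum does not exceed the average, and choose the minimizing table words.

Let $S$ be the set of sites of $\Lambda_n$ at which these words have distortion greater than $M$. Each such site contributes $M$ to the sum, so $|S|\le\delta n^d$. Outside $S$, the distortion equals its truncation. Complete the word of $g_n$ with a cheapest list for $S$. The encoder does at least as well as this word, so by (7)

$$J_n(g)\le(j+2\eta)n^d+\beta(\delta)n^d+F(S)+O(\log n),$$

where $\beta$ is the binary entropy function. Theorem 1 now gives

$$\limsup_{n\to\infty}J_n(g)/n^d\le j+2\eta+\beta(\delta)+\varepsilon(\delta)\quad\text{a.s.}$$

Let $M\to\infty$ and then $\eta\to0$ along sequences. Together with (3), applied to $g$, this proves (4). □

*Remark 2:* For $d=1$, (3) is a form of Kieffer's sample converse [13]. Almost surely universal lossy codes were constructed in [3] for finite alphabets, and the sum of rate and distortion is the fixed-slope criterion of [14]. Sending rare letters separately is a standard device on infinite alphabets (see, e.g., [16]).

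For unbounded distortion, the exceptional sites are usually controlled by assuming a reference letter $y$ with $E\rho(X_0,y)<\infty$. Theorem 2 replaces this assumption by the existence of a bounded code, which is also necessary for (4).

The value $j$ agrees with the untruncated optimum $j_\infty$ whenever $j_\infty$ is finite. Clearly $j\le j_\infty$. Conversely, suppose that a block code of side $k$ has integrable cost $\psi$. Take a second block code with expected truncated cost per site at most $j+1/M$. By juxtaposing copies, we may make its side a large multiple of $k$. Re-encode with the first code those subcubes of side $k$ that contain a distortion above $M$. Their expected proportion is at most $\delta=k^d(j+1)/M$. For large $M$ and any $K$, marking and re-encoding them costs at most
$$\beta(\delta)+K\delta+E\{\psi;\psi>K\}+o(1)$$
per subcube. Letting $M\to\infty$ and then $K\to\infty$ gives $j_\infty\le j$.

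## III. There Is an Almost Surely Universal Code If and Only If There Is a Bounded Code

We now turn to the lossless case. A lossless code $g$ is *almost surely universal* for a class $\mathcal M$ of sources if, for every $P\in\mathcal M$,

$$l_n(g)/n^d\to h(P)<\infty\quad\text{a.s.}$$

A *stationary tiling* for $X$ is a random partition of $\mathbb Z^d$ into cubes that is jointly stationary with $X$. It may depend on $X$ and on additional randomness. We write $Q_v$ for the cube containing $v$.

*Theorem 3:* For any class $\mathcal M$ of stationary ergodic sources over $\{1,2,\dots\}$, the following are equivalent.

a) There is an almost surely universal code for $\mathcal M$.

b) There is a lossless code that is bounded on every source in $\mathcal M$.

c) There is a distribution $\nu$ on $\bigcup_m\mathcal X^{\Lambda_m}$ such that every source in $\mathcal M$ has a stationary tiling with

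$$E\left\{\frac1{|Q_0|}\log\frac1{\nu(X_{Q_0})}\right\}<\infty.\tag{8}$$

If all sources in $\mathcal M$ are memoryless, these conditions are also equivalent to the following one.

d) There is a distribution $\nu$ on $\mathcal X$ such that $E\log(1/\nu(X_0))<\infty$ for every source in $\mathcal M$.

*Proof:* Clearly a) implies b). The converse follows from Theorem 2 and Lemma 1.

Assume b), and construct $F$ and the lists from the given code. For $x\in\mathcal X^{\Lambda_m}$, let $L(x)$ be the length of a shortest list for $\Lambda_m$ that reproduces $x$. By the Kraft inequality, there is a distribution $\nu$ with $\nu(x)\ge2^{-L(x)-m}$ for all $m$ and $x$.

Fix a source in $\mathcal M$. We form tiles as in the proof of Theorem 1, but with a random dyadic grid. Let $U$ be independent of $X$ and uniform on the product of $d$ copies of the 2-adic integers, and translate the grid of side $2^i$ by $U\bmod2^i$. These grids are nested and jointly stationary with $X$. The grid cube of side $2^i$ containing a given site is empty with probability $\pi_{2^i}\to0$. So every site lies in a tile, and the tiles form a stationary tiling. Inequality (2) holds as before, and with (7) it gives

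$$\log\frac1{\nu(X_Q)}\le F(Q)+|Q|\le(2^dC+1)|Q|$$

for every tile $Q$. This proves c).

Assume c). By averaging $\nu$ with a positive distribution, we may suppose that $\nu$ is positive. Let $f_m$ be a lossless prefix code with lengths $\lceil\log(1/\nu(x))\rceil$, and let $F$ be the associated cost function. Fix a source and a tiling satisfying (8), and put $V_n=\{-n,\dots,2n-1\}^d$.

If a tile of side at least $n$ meets $\Lambda_n$, it occupies at least a fraction $3^{-d}$ of $V_n$. On the other hand, the fraction of $V_n$ occupied by tiles of side at least $s$ converges a.s., and its limit tends to 0 a.s. as $s\to\infty$. Hence, a.s. for all large $n$, every tile meeting $\Lambda_n$ has side less than $n$ and lies in $V_n$. Since $1+\kappa(m)\le bm^d$ for a constant $b$,

$$F(\Lambda_n)\le\sum_{v\in V_n}\left(b+\frac1{|Q_v|}\log\frac1{\nu(X_{Q_v})}\right).$$

The right side is a.s. $O(n^d)$, by (8) and the ergodic theorem. By (7), the code that sends a shortest correct list for $\Lambda_n$ satisfies b).

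Condition d) implies c), with single sites as tiles. Finally, assume b) and let the source be memoryless. For a single letter $x$, let $L(x)$ be defined as above. Then $\sum_x2^{-L(x)}\le1$, and $L(X_v)\le F(\Lambda_n)$ for $v\in\Lambda_n$. On the event $G_0$ in the proof of Theorem 1, none of the independent events

$$\{L(X_v)>C_0(1+\max_iv_i)^d\},\qquad v\in\{0,1,\dots\}^d,$$

occurs. As $G_0$ has positive probability, the Borel–Cantelli lemma shows that their probabilities have a finite sum. This sum equals

$$E\big\{\big(\lceil(L(X_0)/C_0)^{1/d}\rceil-1\big)^d\big\}.$$

Thus $EL(X_0)<\infty$, and d) holds with $\nu$ proportional to $2^{-L}$. □

*Remark 3:* For a marginal distribution $\mu$ of finite entropy, d) says that the information divergence $I(\mu,\nu)$ is finite. This is Condition 2 of [1]. For stationary ergodic sources of finite marginal entropy, it is sufficient [15] and necessary [4] for the existence of a code whose average redundancy per letter tends to zero. Theorem 3 shows that the two notions of universality coincide for memoryless sources of finite entropy.

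There is no analogue of the equivalence of a) and b) for minimax redundancy: Hosseini and Santhanam [18] showed that the minimax redundancy per letter can be finite without tending to zero. Silva and Piantanida [17] avoid the negative result of [1] for memoryless sources by allowing a vanishing fraction of wrong letters. Theorem 1 shows that, given a bounded code, such errors can be corrected at a vanishing rate.

*Remark 4:* For sources with memory the two notions differ, and no condition on the one-letter marginals can replace c). Let $d=1$. The distributions $\mu_{\boldsymbol c}$ of [1] put fixed masses $q_k$ at unknown points $c_k\in\{2^k,\dots,2^{k+1}-1\}$, $k\ge1$. The proof of [1, Theorem 2], applied to a constant estimate, shows that for every $\nu$ there is a $\boldsymbol c$ with $I(\mu_{\boldsymbol c},\nu)=\infty$. By Theorem 3, every lossless code therefore has $\limsup_n l_n/n=\infty$ a.s. for one of these memoryless sources.

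Now consider the Markov chain that stays at $c_k$ with probability $1-1/k$, and otherwise draws a state afresh, choosing $c_i$ with probability proportional to $q_i/i$. It is ergodic, and its stationary distribution is again $\mu_{\boldsymbol c}$. Cut the sequence at each draw. Give probability $2^{-2k-m}$ to a run of $m$ copies of a letter from $\{2^k,\dots,2^{k+1}-1\}$. Runs of $c_k$ occur with frequency $q_k/k$, so the expectation in (8) is

$$1+\sum_k2k\,\frac{q_k}k=3.$$

Hence these chains have an almost surely universal code.

Nevertheless, every lossless code has infinite average length, for all $n$, on one of the chains. Indeed, let $\nu(a)$ be proportional to $\sum_n2^{-n}\sum_{x:x_0=a}2^{-l_n(x)}$. Then $l_n\ge\log(1/\nu(X_0))-n$, and the right side has infinite mean for some $\boldsymbol c$.

## IV. The Information per Letter Converges Whenever It Is Bounded

For a source over a countable alphabet, let $P_n$ be the distribution of $X_{\Lambda_n}$, and put $Z_n=-\log P_n(X_{\Lambda_n})$.

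*Theorem 4:* For every stationary ergodic source on $\mathbb Z^d$ over a countable alphabet, exactly one of the following holds:

i) $Z_n/n^d\to h(P)<\infty$ a.s.;

ii) $\limsup_nZ_n/n^d=\infty$ a.s.

The first case occurs if and only if (8) holds for some distribution $\nu$ and some stationary tiling.

*Proof:* Averaging $P_n$ with a positive distribution gives a lossless code $f$ with $l_n(f)\le Z_n+2$. By (3) and Lemma 1,
$$\liminf_nZ_n/n^d\ge h(P)\quad\text{a.s.}$$
By Lemma 2 and the Borel–Cantelli lemma, every lossless code $g$ satisfies $Z_n\le l_n(g)+2\log n$ for all large $n$, a.s. So i) holds whenever the class $\{P\}$ has an almost surely universal code.

If ii) fails, then $f$ is bounded on $P$, and such a code exists by Theorem 3. Therefore i), the failure of ii), and conditions a)–c) for the class $\{P\}$ are all equivalent. □

For $d=1$ there is a similar statement on an arbitrary alphabet. The logarithm of a density can have either sign, so we assume a bound on both sides.

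*Theorem 5:* Let $d=1$, and let $X$ be a stationary ergodic source. Suppose that, for a $\sigma$-finite measure $\lambda$ on $\mathcal X$ and every $n$, the vector $(X_0,\dots,X_{n-1})$ has a density $p_n$ with respect to $\lambda^n$. Then the sequence

$$-\frac1n\log p_n(X_0,\dots,X_{n-1})$$

either converges a.s. to a finite constant or is a.s. unbounded.

*Proof:* Put $Z(s,t)=-\log p_{t-s}(X_s,\dots,X_{t-1})$, with $p_0=1$. We prove an approximate submodularity inequality (Step 1), obtain convergence along a sequence of return times (Step 2), and fill in the gaps (Step 3).

*Step 1)* For $0\le s\le n\le t$, the function

$$p_n(x_0,\dots,x_{n-1})\,\frac{p_{t-s}(x_s,\dots,x_{t-1})}{p_{n-s}(x_s,\dots,x_{n-1})},$$

taken to be 0 where the denominator vanishes, has $\lambda^t$-integral at most 1. Apply Lemma 2 with threshold $t^4$ to each of the at most $(t+1)^2$ pairs $(s,n)$. By the Borel–Cantelli lemma, a.s. for all large $t$ and all $0\le s\le n\le t$,

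$$Z(0,t)\le Z(0,n)+Z(s,t)-Z(s,n)+4\log t.\tag{9}$$

Take $s=n=1$. It follows that the upper and lower limits of $Z(0,t)/t$ do not decrease under the shift. By stationarity they are invariant, and by ergodicity they are constants. If one of them is infinite, the sequence is a.s. unbounded. Otherwise there is a $C$ such that

$$G=\{|Z(0,m)|\le Cm\text{ for all }m\ge1\}$$

has positive probability. It then suffices to prove convergence a.s. on $G$.

*Step 2)* Let $W(s,t)$ be the minimum of

$$\sum_i\big[Z(s_{i-1},s_i)+\log(m_i(m_i+1))\big],\qquad m_i=s_i-s_{i-1},$$

over all subdivisions $s=s_0<\dots<s_r=t$. The process $W$ is stationary and subadditive.

Regarded as a function on $\mathcal X^n$, $2^{-W(0,n)}$ has integral at most

$$\sum_{r\ge1}\ \sum_{m_1+\dots+m_r=n}\ \prod_i\frac1{m_i(m_i+1)}\le1,$$

since this sum is the probability that a renewal process visits $n$. Lemma 2 and the trivial subdivision give, a.s. for all large $n$,

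$$Z(0,n)-2\log n\le W(0,n)\le Z(0,n)+\log(n(n+1)).\tag{10}$$

On $G$, let $0=t_0<t_1<\cdots$ be the times $t\ge0$ with $T^tX\in G$. Under $P(\cdot\mid G)$ the first-return map is measure preserving and ergodic, and $t_1$ has mean $1/P(G)$ by Kac's formula. Thus $t_i/i\to1/P(G)$.

Kingman's theorem states that a stationary subadditive sequence, divided by its index, converges a.s. in $[-\infty,\infty)$ if its first term has an integrable positive part [8, Ch. 1]. It applies to $W(0,t_i)$, because $W(0,t_1)\le(C+2)t_1$. By (10), $Z(0,t_i)/t_i$ converges a.s. on $G$. The limit lies in $[-C,C]$.

*Step 3)* Let $t_i\le n<t_{i+1}$ and $\Delta_i=t_{i+1}-t_i$. Apply (9) to the triples $(t_i,n,t_{i+1})$ and $(t_i,t_i,n)$. Since $T^{t_i}X\in G$, for large $i$ we obtain

$$Z(0,t_{i+1})-2C\Delta_i-4\log t_{i+1}\le Z(0,n)\le Z(0,t_i)+C\Delta_i+4\log n.$$

As $\Delta_i/t_i\to0$, the whole sequence $Z(0,n)/n$ converges a.s. on $G$. □

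*Remark 5:* Chung [5] proved case i) of Theorem 4 for $d=1$ and $H(X_0)<\infty$. For random fields on a finite alphabet it is due to Ornstein and Weiss [20]. Pitskel' [6] studied infinite marginal entropy, and showed that the theorem can then fail but remains true for Markov chains. The theorem for densities is due to Barron [7] and Orey [19]. On a countable alphabet, Barron's hypothesis is that $H(X_n\mid X_0,\dots,X_{n-1})<\infty$ for some $n$.

This hypothesis is not necessary. For $d=1$, condition (8) for a single source says that the source can be cut, in a stationary way, into words whose distribution has finite entropy. Take a random positive integer $R$ with $ER^2<\infty$ and $ER^3=\infty$, and a letter consisting of $R^2$ fair bits. Form a word by writing this letter $R$ times, each time preceded by $R-1$ blanks. The word has finite mean length and finite entropy. So i) holds for the stationary concatenation of independent words of this kind. But when $R>n$, the letter is independent of the preceding $n$ letters, given the word lengths and positions. Hence, for every $n$,

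$$H(X_n\mid X_0,\dots,X_{n-1})\ge E\{R^3;R>n\}/ER^2=\infty.$$

## V. Boundedness in Probability Is Not Enough

The hypotheses of Theorems 2 and 4 concern entire realizations. They cannot be weakened to boundedness in probability, even if the conclusions are weakened to convergence in probability.

*Theorem 6:* Let $d=1$ and $0<r<\infty$. There is a stationary ergodic source over a countable alphabet with $h(P)=0$ and

$$Z_n/n\to r\quad\text{in probability.}\tag{11}$$

For this source some lossless code has $l_n/n\to r$ in probability, and every lossless code satisfies $\Pr\{l_n\le r'n\}\to0$ for all $r'<r$.

*Proof:* We define the source as a function of a rotation (Step 1) and count the random bits that a block reveals (Step 2).

*Step 1)* Put $m_k=\lfloor r2^k/(k\ln2)\rfloor$. Choose pairwise disjoint sets $D_{k,i}\subset\{0,1,\dots\}$ with $|D_{k,i}|=m_k$, for $k\ge1$ and $0\le i<2^k$.

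Number the binary digits of a 2-adic integer $u$ from 0. For $u\ne0$, let $k=k(u)$ be determined by $u\equiv2^{k-1}\pmod{2^k}$. Let $i=i(u)$ be the integer formed by the digits of $u$ in positions $k,\dots,2k-1$. Define the letter $\xi(u)$ to consist of $k$ and the digits of $u$ in the positions $D_{k,i}$.

Let $U$ be a uniform 2-adic integer and put $X_t=\xi(U+t)$. The rotation $u\mapsto u+1$ is ergodic and has entropy zero, so the same is true of this source.

*Step 2)* For large $n$ put
$$a=\lfloor\log n\rfloor,\qquad b=\lfloor\tfrac12\log a\rfloor,\qquad V=U\bmod2^{3a}.$$
Let $A$ be the event that $k(U+t)\le a+b$ for all $0\le t<n$. It is determined by $V$, and its complement has probability at most $n2^{-a-b}\le2^{1-b}\to0$.

On $A$, all the values $k(U+t)$ and $i(U+t)$, $0\le t<n$, are determined by $V$. No carry reaches position $3a$, so the digits of $U+t$ from that position on are those of $U$. Given $V$, the block $X_{\Lambda_n}$ therefore consists of known symbols and of copies of $N=N(V)$ distinct independent fair bits. Its conditional probability is $2^{-N}$.

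It follows that $Z_n\le N+3a$ on $A$. By Lemma 2, applied conditionally on $V$ with $q=P_n$, we also have $Z_n\ge N-\log n$ on $A$, except with probability at most $1/n$.

Let $n_k$ be the number of $t\in\Lambda_n$ with $k(U+t)=k$. Then $|n_k-n2^{-k}|<1$. At successive such times, $i(U+t)$ increases by 1 modulo $2^k$. At most $3a$ of the positions read belong to $V$, so on $A$

$$N=\sum_{k\le a+b}m_k\min(2^k,n_k)+O(a).$$

The terms with $k<a/2+1$ contribute $O(\sum_{k<a/2+1}4^k/k)=O(n/a)$. In the remaining terms $n_k\le2^k$, and they contribute

$$\frac{rn}{\ln2}\sum_{a/2+1\le k\le a+b}\frac1k+O(n2^{-a/2})+O(2^{a+b}/a)=rn+o(n).$$

This proves (11). The assertions about codes follow from the code with $l_n\le Z_n+2$ and from Lemma 2. □

*Remark 6:* By (11), the least rate of fixed-length codes with vanishing block error probability is $r$ for this source, although its entropy rate is zero. By Theorem 4, $\limsup_nZ_n/n=\infty$ a.s. Thus a finite limit of the information per letter must equal the entropy rate if it is an almost sure limit, but need not if it is a limit in probability.

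## Appendix

*Lemma 1:* In the lossless case, $j(P)=h(P)$.

*Proof:* Encoding the field $\min(X_v,K)$ on large cubes gives
$$j_M(P)\le h_K+M\Pr\{X_0>K\}.$$
Letting $K\to\infty$, we get $j_M(P)\le h(P)$ for every $M$.

Conversely, consider a block code with expected length $R$ per site and expected fraction $e$ of wrong letters. Its expected truncated cost per site is $R+Me$. The entropy per site of $\min(X_v,K)$ on any cube is at least $h_K$. So Fano's inequality and the concavity of $\beta$ give $h_K\le R+\beta(e)+e\log K$. Hence

$$R+Me\ge h_K-\max_{0\le x\le1}\{\beta(x)+x(\log K-M)\}=h_K-\log(1+K2^{-M}).$$

Let $M\to\infty$ and then $K\to\infty$. □

The second lemma is the standard inequality behind Barron's pointwise bound on code lengths [21].

*Lemma 2:* Let $Y$ have density $p$ with respect to a measure $\lambda$, and let $q\ge0$ satisfy $\int q\,d\lambda\le1$. Then $\Pr\{q(Y)\ge\tau p(Y)\}\le1/\tau$ for every $\tau>0$.

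*Proof:* Apply Markov's inequality, using $E\{q(Y)/p(Y)\}\le\int q\,d\lambda\le1$. □

## References

[1] L. Györfi, I. Páli, and E. C. van der Meulen, "There is no universal source code for an infinite source alphabet," *IEEE Trans. Inform. Theory*, vol. 40, pp. 267–271, 1994.

[2] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. IT-24, pp. 530–536, 1978.

[3] D. S. Ornstein and P. C. Shields, "Universal almost sure data compression," *Ann. Probab.*, vol. 18, pp. 441–452, 1990.

[4] J. C. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inform. Theory*, vol. IT-24, pp. 674–682, 1978.

[5] K. L. Chung, "A note on the ergodic theorem of information theory," *Ann. Math. Statist.*, vol. 32, pp. 612–614, 1961.

[6] B. S. Pitskel', "Some remarks concerning the individual ergodic theorem of information theory," *Math. Notes*, vol. 9, 1971.

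[7] A. R. Barron, "The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 13, pp. 1292–1303, 1985.

[8] U. Krengel, *Ergodic Theorems.* Berlin: de Gruyter, 1985.

[9] M. A. Akcoglu and U. Krengel, "Ergodic theorems for superadditive processes," *J. Reine Angew. Math.*, vol. 323, pp. 53–67, 1981.

[10] D. Tanny, "A zero-one law for stationary sequences," *Z. Wahrsch. Verw. Gebiete*, vol. 30, pp. 139–148, 1974.

[11] H. Kesten, "Sums of stationary sequences cannot grow slower than linearly," *Proc. Amer. Math. Soc.*, vol. 49, pp. 205–211, 1975.

[12] J. Woś, "The filling scheme and the ergodic theorems of Kesten and Tanny," *Colloq. Math.*, vol. 52, 1987.

[13] J. C. Kieffer, "Sample converses in source coding theory," *IEEE Trans. Inform. Theory*, vol. 37, pp. 263–268, 1991.

[14] E.-H. Yang, Z. Zhang, and T. Berger, "Fixed-slope universal lossy data compression," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1465–1476, 1997.

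[15] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. IT-19, pp. 783–795, 1973.

[16] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inform. Theory*, vol. 55, pp. 358–373, 2009.

[17] J. F. Silva and P. Piantanida, "Universal weak variable-length source coding on countable infinite alphabets," arXiv:1708.08103.

[18] M. Hosseini and N. Santhanam, "Tail redundancy and its characterization of compression of memoryless sources," arXiv:1809.07005.

[19] S. Orey, "On the Shannon–Perez–Moy theorem," *Contemp. Math.*, vol. 41, pp. 319–327, 1985.

[20] D. Ornstein and B. Weiss, "The Shannon–McMillan–Breiman theorem for a class of amenable groups," *Israel J. Math.*, vol. 44, pp. 53–60, 1983.

[21] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford Univ., 1985.
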